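# A Short Convergence Proof for Pure Exploitation in the Lagged Asset Acquisition Problem

Claude

*Autonomous unpublished manuscript*

Nascimento and Powell proved that an approximate dynamic programming algorithm for the lagged asset acquisition problem, which never explores, learns the optimal slopes at the states it visits infinitely often. We give a short, self-contained proof of their theorem under the same assumptions. On every sample path, the bias of a sample slope is at most twice the larger error of the two slopes updated in the next time period. Given this bound, one scalar inequality handles the noise, the bias, and the projection together. The only probabilistic limit theorem used is the convergence of martingales bounded in $L^2$.

*Key words:* approximate dynamic programming; stochastic approximation; pure exploitation; concave value functions

*MSC subject classification:* Primary: 93E35, 62L20; secondary: 90C39

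## 1. Introduction.

In the *lagged asset acquisition problem*, a buyer watches a Markovian price $P_t$ and orders $x_t$ units at each time $t=0,\dots,T-1$. At time $T$ a demand $\widehat D$ and a unit reward $\hat r$ are revealed. The buyer wishes to maximize

$$
\mathbb E\Big[\hat r\min\Big(\widehat D,\sum_{t=0}^{T-1}x_t\Big)-\sum_{t=0}^{T-1}P_tx_t\Big]. \tag{1}
$$

Nascimento and Powell [6] use this model for advance purchases of fuel, equipment, and shipping capacity. Their ADP-lagged algorithm solves it from samples alone. It keeps a concave approximation of each value function, always acts greedily, and samples only the two slopes adjacent to the asset level it reaches. It descends from the two-stage SPAR algorithm of Powell et al. [8], and it restores concavity with the level projection of Topaloglu and Powell [9].

Our goal is a simpler proof of the main result of [6], Theorem 6.1: almost surely, each slope that is sampled infinitely often converges to its optimal value. There are two obstacles. The samples are computed from approximate slopes of the next period, many of which are never learned. In addition, the projection may overwrite a slope infinitely often.

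The proof in [6] adapts the shrinking bounds of Tsitsiklis [10] and Bertsekas and Tsitsiklis [1]. It uses five lemmas, two deterministic and four stochastic auxiliary sequences, the extended Borel–Cantelli lemma, and a classification of states by how often they are projected. Later work has extended the result in several directions. Nascimento and Powell [7] treat storage problems under a technical condition. Jiang and Powell [2] apply the same technique to monotone value functions when all states are visited infinitely often. Liang et al. [5] prove regret bounds for different pure exploitation algorithms, which estimate the law of the exogenous process. We are not aware of an earlier simplification of the proof in [6].

Several ingredients of our argument are borrowed. From [6] we keep the backward induction on time and the observation that the projection raises slopes only from the right and lowers them only from the left. The insight that greedy decisions make unvisited slopes irrelevant is also theirs, and appears in asymptotic form in [6, Lemmas 4.1 and 6.3]. Bounding the bias in one period by errors in later periods is also the plan of Kunnumkal and Topaloglu [3], who learn base-stock levels. Adding the tail of a convergent noise series to an iterate is a standard device in stochastic approximation (Kushner and Yin [4]), and a version of it occurs in [6, Lemma 6.2].

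We contribute (a) a deterministic bound on the bias, valid at every iteration, that removes the need for the Borel–Cantelli argument and the shrinking bounds; and (b) a one-step inequality that holds whether or not a projection occurs, so that states need not be classified. The proof also covers the boundary asset levels, which are set aside in [6, §4].

Sections 2 and 3 recall the model and the algorithm. Section 4 gives the assumptions and proves the bound on the bias. Section 5 outlines the convergence argument, §6 carries it out, and §7 concludes.

## 2. Problem formulation and model.

The price $P_t$ is a Markov process with values in finite sets $\mathcal P_t\subset(0,\infty)$. The demand $\widehat D$ is a positive integer, and $0<\hat r\le\hat r^*$ for a constant $\hat r^*$. Given $P_{T-1}$, the pair $(\widehat D,\hat r)$ is independent of the earlier prices. None of these variables is affected by the decisions.

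Orders satisfy $x_t\in\{0,\dots,M_t\}$, where $M_t$ is a positive integer. The asset level is $R_t=R_{t-1}+x_t$, with $R_{-1}=0$, so that $0\le R_t\le B_t=M_0+\dots+M_t$. At integer levels, the optimal postdecision value functions are

$$
\begin{aligned}
V^*_{T-1}(P,R)&=\mathbb E\big[\hat r\min(\widehat D,R)\mid P_{T-1}=P\big],\\
V^*_t(P,R)&=\mathbb E\Big[\max_{x\in\{0,\dots,M_{t+1}\}}\big\{V^*_{t+1}(P_{t+1},R+x)-P_{t+1}x\big\}\,\Big|\,P_t=P\Big],\quad t<T-1.
\end{aligned}\tag{2}
$$

No other levels can be reached, and we extend value functions to them by linear interpolation.

Let $\bar{\mathcal S}_t=\mathcal P_t\times\{1,\dots,B_t\}$. A *slope array* $v$ has a real entry $v_t(P,R)$ for each $t<T$ and $(P,R)\in\bar{\mathcal S}_t$. We call it *nonincreasing* if every $v_t(P,\cdot)$ is nonincreasing. The optimal slopes are $v_t^*(P,R)=V_t^*(P,R)-V_t^*(P,R-1)$.

For a slope array $v$ and $1\le R\le B_t$, define the random variable

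$$
G_t(v,R)=\begin{cases}
\max\big\{\min\{P_{t+1},v_{t+1}(P_{t+1},R)\},\ v_{t+1}(P_{t+1},R+M_{t+1})\big\},& t<T-1,\\
\hat r\,1_{\{\widehat D\ge R\}},& t=T-1,
\end{cases}\tag{3}
$$

and let $(Hv)_t(P,R)=\mathbb E[G_t(v,R)\mid P_t=P]$. It is clear from (3) that $v\le v'$ implies $Hv\le Hv'$, where inequalities are componentwise.

The following description of $v^*$ is from [6, Proposition 2.1]. We prove it in the appendix.

**Proposition 2.1.** *The array $v^*$ is nonincreasing and satisfies $Hv^*=v^*$. Its entries and the variables $G_t(v^*,R)$ lie in $[0,\hat r^*]$.*

## 3. Algorithmic strategy.

Figure 1 states the algorithm of [6]. We write $G_t^n$ for (3) evaluated on the $n$th sample, and $\overline V_t^n(P,R)=\sum_{i=1}^R\bar v_t^n(P,i)$.

> **Step 0.** Choose a nonincreasing array $\bar v^0$ with entries in $[0,\hat r^*]$. Let $n=1$.
>
> **Step 1.** Draw a copy $(P_0^n,\dots,P_{T-1}^n,\widehat D^n,\hat r^n)$ of the data, independently of the past. Let $R_{-1}^n=0$.
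>
> **Step 2.** For $t=0,\dots,T-1$:
>
> (a) Choose $x_t^n\in\{0,\dots,M_t\}$ to maximize $\overline V_t^{n-1}(P_t^n,R_{t-1}^n+x)-P_t^nx$.
>
> (b) Let $R_t^n=R_{t-1}^n+x_t^n$. The *sampled states* are $J_t^n=\{(P_t^n,R_t^n),(P_t^n,R_t^n+1)\}\cap\bar{\mathcal S}_t$.
>
> (c) Given the stepsize $\alpha_t^n$, let $\bar\alpha_t^n(P,R)=\alpha_t^n1_{\{(P,R)\in J_t^n\}}$ and
> $$z_t^n(P,R)=(1-\bar\alpha_t^n(P,R))\,\bar v_t^{n-1}(P,R)+\bar\alpha_t^n(P,R)\,G_t^n(\bar v^{n-1},R).$$
>
> (d) Obtain $\bar v_t^n$ from $z_t^n$ by the projection (4).
>
> **Step 3.** Replace $n$ by $n+1$ and return to Step 1.

**Figure 1.** The ADP-lagged algorithm.

Ties in Step 2(a) may be broken by any rule that does not look ahead. The level projection is

$$
\bar v_t^n(P,R)=\begin{cases}
\max\{z_t^n(P,R),\,z_t^n(P,R_t^n)\},& P=P_t^n,\ R\le R_t^n,\\
\min\{z_t^n(P,R),\,z_t^n(P,R_t^n+1)\},& P=P_t^n,\ R\ge R_t^n+1,\\
z_t^n(P,R),& P\ne P_t^n.
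\end{cases}\tag{4}
$$

We use two of its properties.

**(P1)** *If $\bar v_t^n(P,R)>z_t^n(P,R)$, then $\bar v_t^n(P,R)=\bar v_t^n(P,R')$ for some $(P,R')\in J_t^n$ with $R'>R$. If $\bar v_t^n(P,R)<z_t^n(P,R)$, the same holds with $R'<R$.*

**(P2)** *Every $\bar v^n$ is nonincreasing.*

Property (P1) is read off from (4), which leaves the entries in $J_t^n$ unchanged. For (P2), suppose that $\bar v^{n-1}$ is nonincreasing. Then so is $G_t^n(\bar v^{n-1},\cdot)$. Hence $z_t^n(P_t^n,\cdot)$ is nonincreasing on each of three blocks: the sampled levels, the levels to their left, and the levels to their right. The projection truncates the left block from below at the first sampled entry, and the right block from above at the last one. The result is nonincreasing.

By (P2), Step 2(a) maximizes a concave function. A feasible $x_t^n$ is therefore a maximizer if and only if neither one unit less nor one unit more does better:

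$$
x_t^n>0\ \Rightarrow\ \bar v_t^{n-1}(P_t^n,R_t^n)\ge P_t^n,
\qquad
x_t^n<M_t\ \Rightarrow\ \bar v_t^{n-1}(P_t^n,R_t^n+1)\le P_t^n. \tag{5}
$$

Whenever one of these premises holds, the state in its conclusion belongs to $J_t^n$.

## 4. Theoretical conditions and assumptions.

Let $\mathcal F_t^n$ be generated by the samples and decisions of the first $n-1$ iterations, together with $(P_s^n,x_s^n)$ for $s\le t$. We assume the stepsize conditions (7)–(9) of [6]. That is, $\alpha_t^n\in(0,1]$ is $\mathcal F_t^n$-measurable, and there is a constant $C$ such that, almost surely,

$$
\sum_n(\alpha_t^n)^2\le C
\qquad\text{and}\qquad
\sum_n\alpha_t^n1_{\{(P_t^n,R_t^n)=(P,R)\}}=\infty \tag{6}
$$

for every accumulation point $(P,R)$ of $\{(P_t^n,R_t^n)\}_{n\ge1}$.

Let $\bar{\mathcal S}_t^*$ be the random set of states that belong to $J_t^n$ for infinitely many $n$. A state $(P,R)\in\bar{\mathcal S}_t$ lies in this set exactly when $(P,R)$ or $(P,R-1)$ is an accumulation point. The set thus contains its namesake in [6], where accumulation points at levels $0$ and $B_t$ are excluded. From (6) and the finiteness of $\bar{\mathcal S}_t$, almost surely,

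$$
\sum_n\bar\alpha_t^n(P,R)=\infty\ \text{ for all }(P,R)\in\bar{\mathcal S}_t^*,
\qquad\text{and}\qquad
J_t^n\subseteq\bar{\mathcal S}_t^*\ \text{ for all large }n. \tag{7}
$$

We measure the error only at the sampled states. Put $\delta_T^n=0$ and, for $t<T$,

$$
\delta_t^n=\max_{(P,R)\in J_t^n}\big|\bar v_t^{n-1}(P,R)-v_t^*(P,R)\big|.
$$

The next lemma explains why exploration is unnecessary. It holds on every sample path.

**Lemma 4.1.** *For all $n\ge1$, $t<T$, and $(P,R)\in J_t^n$,*

$$
\big|G_t^n(\bar v^{n-1},R)-G_t^n(v^*,R)\big|\le2\delta_{t+1}^n. \tag{8}
$$

**Proof.** For $t=T-1$ both sides vanish. For $t<T-1$, write

$$
p=P_{t+1}^n,\quad y=R_{t+1}^n,\quad M=M_{t+1},\quad \delta=\delta_{t+1}^n,\quad u=\bar v_{t+1}^{n-1}(p,\cdot),\quad w=v_{t+1}^*(p,\cdot).
$$

Both $u$ and $w$ are nonincreasing. For $a\ge b$ we have

$$
\max\{\min\{p,a\},b\}=\min\{p,a\}+\max\{p,b\}-p.
$$

It therefore suffices to show that each of $\min\{p,u(R)\}$ and $\max\{p,u(R+M)\}$ changes by at most $\delta$ when $u$ is replaced by $w$. Since $R\in\{R_t^n,R_t^n+1\}$ and $y=R_t^n+x_{t+1}^n$, we know that $R\le y+1$ and $R+M\ge y$.

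Consider the minimum. If $R\in\{y,y+1\}$, then $|u(R)-w(R)|\le\delta$ by definition. Otherwise $R<y$, so $x_{t+1}^n>0$, and (5) gives

$$
u(R)\ge u(y)\ge p,\qquad w(R)\ge w(y)\ge p-\delta.
$$

Both minima then lie in $[p-\delta,p]$.

Consider the maximum. If $R+M\in\{y,y+1\}$, then $|u(R+M)-w(R+M)|\le\delta$. Otherwise $R+M>y+1$, so $x_{t+1}^n<M$, and (5) gives

$$
u(R+M)\le u(y+1)\le p,\qquad w(R+M)\le w(y+1)\le p+\delta.
$$

Both maxima then lie in $[p,p+\delta]$. □

## 5. Sketch of convergence analysis.

We split the error of a sample slope as

$$
G_t^n(\bar v^{n-1},R)-v_t^*(P,R)
=\underbrace{G_t^n(\bar v^{n-1},R)-G_t^n(v^*,R)}_{\text{bias}}
+\underbrace{G_t^n(v^*,R)-v_t^*(P,R)}_{\text{noise}}.
$$

Once convergence is known for period $t+1$, Lemma 4.1 makes the bias at the sampled states tend to zero. The noise, weighted by the stepsizes, forms a convergent series, and we absorb its tail into the iterate. Each averaging step then contracts the error, up to a vanishing term.

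When the projection raises a slope, it copies a sampled slope from a higher asset level, where the optimal slope is no larger. The new overestimate is thus no worse than the one at that higher level. This gives the upper bound by downward induction on the asset level. The lower bound follows by upward induction.

## 6. Convergence analysis.

The theorem in [6] is phrased in terms of two bounding sequences, which we recall in §6.1. We prove the theorem in §6.2 and deduce the optimality of the decisions in §6.3.

### 6.1. The bounding sequences.

With $\mathbf 1$ denoting the array of ones, let

$$
U^0=v^*+\hat r^*\mathbf 1,\quad U^{k+1}=\tfrac12(U^k+HU^k),\qquad
L^0=v^*-\hat r^*\mathbf 1,\quad L^{k+1}=\tfrac12(L^k+HL^k).
$$

If $L^k\le v^*\le U^k$, then $HL^k\le v^*\le HU^k$, because $H$ preserves order and fixes $v^*$. By induction on $k$,

$$
L^k\le v^*-2^{-k}\hat r^*\mathbf 1,\qquad U^k\ge v^*+2^{-k}\hat r^*\mathbf 1. \tag{9}
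$$

We need these sequences only to recover the original statement.

### 6.2. Convergence of the slopes.

**Theorem 6.1** (Nascimento and Powell [6]). *Under the assumptions of §4, almost surely, for every $t<T$,*

$$
\bar v_t^n(P,R)\to v_t^*(P,R)\quad\text{for all }(P,R)\in\bar{\mathcal S}_t^*. \tag{10}
$$

*Moreover, for every $k\ge0$ there is an almost surely finite random index $N_t^{*,k}$ such that*

$$
L_t^k(P,R)\le\bar v_t^{n-1}(P,R)\le U_t^k(P,R)\quad\text{for all }n\ge N_t^{*,k}\text{ and }(P,R)\in\bar{\mathcal S}_t^*. \tag{11}
$$

The statement in [6] also allows $t=T$, where all of these quantities are zero by convention.

**Proof.** We first deal with the noise. For fixed $t<T$ and $(P,R)\in\bar{\mathcal S}_t$, let

$$
\xi_t^n(P,R)=\bar\alpha_t^n(P,R)\big[G_t^n(v^*,R)-v_t^*(P,R)\big].
$$

The factor $\bar\alpha_t^n(P,R)$ is $\mathcal F_t^n$-measurable and vanishes unless $P_t^n=P$. The Markov property and Proposition 2.1 give $\mathbb E[G_t^n(v^*,R)\mid\mathcal F_t^n]=v_t^*(P_t^n,R)$. Hence $\mathbb E[\xi_t^n(P,R)\mid\mathcal F_t^n]=0$. Also, $\xi_t^n(P,R)$ is $\mathcal F_t^{n+1}$-measurable and $|\xi_t^n(P,R)|\le\hat r^*\alpha_t^n$.

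The partial sums of $\sum_n\xi_t^n(P,R)$ thus form a martingale, with second moments at most $(\hat r^*)^2C$ by (6). A martingale bounded in $L^2$ converges almost surely (Williams [11, §12.1]). Fix a sample path on which these finitely many series converge and (7) holds. The rest of the proof is deterministic.

We prove by backward induction on $t$ that (10) holds and $\delta_t^n\to0$. Since $\delta_T^n=0$, we may fix $t<T$ and assume that $\delta_{t+1}^n\to0$.

*Upper bound.* Fix $P$. We show that

$$
\limsup_n\bar v_t^n(P,R)\le v_t^*(P,R)\quad\text{whenever }(P,R)\in\bar{\mathcal S}_t^*, \tag{12}
$$

by downward induction on $R$. Take $(P,R)\in\bar{\mathcal S}_t^*$ and assume (12) for all $(P,R')\in\bar{\mathcal S}_t^*$ with $R'>R$. For the largest $R$ this assumption is vacuous. Put

$$
\begin{aligned}
a_n&=\bar\alpha_t^n(P,R),&\qquad \beta_n&=G_t^n(\bar v^{n-1},R)-G_t^n(v^*,R),\\
\tau_n&=\sum_{m>n}\xi_t^m(P,R),& e_n&=\bar v_t^n(P,R)-v_t^*(P,R)+\tau_n.
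\end{aligned}
$$

Then $\tau_n\to0$, and $a_n|\beta_n|\le2a_n\delta_{t+1}^n$ by Lemma 4.1. Because $\xi_t^n(P,R)+\tau_n=\tau_{n-1}$, Step 2(c) can be written as

$$
z_t^n(P,R)-v_t^*(P,R)+\tau_n=(1-a_n)e_{n-1}+a_n(\tau_{n-1}+\beta_n). \tag{13}
$$

Fix $\epsilon>0$. For all sufficiently large $n$, we can bound $e_n$ as follows.

*Case 1: $\bar v_t^n(P,R)\le z_t^n(P,R)$.* Since $|\tau_{n-1}|+2\delta_{t+1}^n\le\epsilon$ for large $n$, (13) gives

$$
e_n\le(1-a_n)e_{n-1}+a_n\epsilon.
$$

*Case 2: $\bar v_t^n(P,R)>z_t^n(P,R)$.* By (P1) and (7), $\bar v_t^n(P,R)=\bar v_t^n(P,R')$ for some $(P,R')\in\bar{\mathcal S}_t^*$ with $R'>R$. Since $v_t^*(P,R)\ge v_t^*(P,R')$,

$$
e_n\le\bar v_t^n(P,R')-v_t^*(P,R')+\tau_n\le\epsilon.
$$

The last inequality holds for large $n$ because (12) applies to each of the finitely many possible $R'$.

In both cases, with $s^+=\max\{s,0\}$,

$$
(e_n-\epsilon)^+\le(1-a_n)(e_{n-1}-\epsilon)^+. \tag{14}
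$$

Now $0\le1-a_n\le\exp(-a_n)$, and $\sum_na_n=\infty$ by (7). Iterating (14) gives $(e_n-\epsilon)^+\to0$. As $\epsilon$ is arbitrary and $\tau_n\to0$, this proves (12).

*Lower bound.* We use the same notation and upward induction on $R$. Let $n$ be large. If $\bar v_t^n(P,R)\ge z_t^n(P,R)$, then (13) gives $e_n\ge(1-a_n)e_{n-1}-a_n\epsilon$. Otherwise, (P1) and (7) show that the slope was copied from some $(P,R')\in\bar{\mathcal S}_t^*$ with $R'<R$. Then $v_t^*(P,R)\le v_t^*(P,R')$, and the induction hypothesis gives

$$
e_n\ge\bar v_t^n(P,R')-v_t^*(P,R')+\tau_n\ge-\epsilon.
$$

Thus (14) holds for the sequence $-e_n$, and $\liminf_n\bar v_t^n(P,R)\ge v_t^*(P,R)$.

The two bounds prove (10) for period $t$. For large $n$, the set $J_t^n$ lies in the finite set $\bar{\mathcal S}_t^*$, so $\delta_t^n\to0$. This completes the induction on $t$.

Finally, let $N_t^{*,k}$ be the least $N\ge1$ such that $|\bar v_t^{n-1}-v_t^*|\le2^{-k}\hat r^*$ on $\bar{\mathcal S}_t^*$ for all $n\ge N$. It is finite by (10), and (11) follows from (9). □

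### 6.3. Optimality of the decisions.

The second theorem of [6] follows, as it does there, by taking limits in the optimality conditions.

**Theorem 6.2** (Nascimento and Powell [6]). *Under the assumptions of §4, the following holds almost surely for every $t<T$. If $(R,P,x^*)$ is an accumulation point of $\{(R_{t-1}^n,P_t^n,x_t^n)\}_{n\ge1}$, then $x^*$ maximizes $V_t^*(P,R+x)-Px$ over $0\le x\le M_t$. In particular, the algorithm makes only finitely many suboptimal decisions.*

**Proof.** The triples range over a finite set, so $(R,P,x^*)$ occurs infinitely often. The states appearing in (5) at those iterations therefore belong to $\bar{\mathcal S}_t^*$. Taking limits along these iterations and using (10), we obtain

$$
x^*>0\ \Rightarrow\ v_t^*(P,R+x^*)\ge P,\qquad x^*<M_t\ \Rightarrow\ v_t^*(P,R+x^*+1)\le P.
$$

These conditions imply optimality because $V_t^*(P,\cdot)$ is concave. The last assertion holds because, from some iteration on, every triple that occurs is an accumulation point. □

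## 7. Conclusions.

The convergence of the ADP-lagged algorithm rests on two consequences of concavity. First, a greedy decision leads the algorithm to the slopes that control the bias of the preceding sample. Second, the projection passes overestimates only toward lower asset levels and underestimates only toward higher ones, so that neither can circulate. With these facts, the theorem reduces to the convergence of one martingale per slope and the scalar inequality (14).

## Appendix. Proof of Proposition 2.1.

We use backward induction on $t$. For $t=T-1$, all claims follow from the identity $\min(\widehat D,R)-\min(\widehat D,R-1)=1_{\{\widehat D\ge R\}}$.

Let $t<T-1$, and fix a value $p$ of $P_{t+1}$. Write $M=M_{t+1}$, $w=v_{t+1}^*(p,\cdot)$, and $f(y)=V_{t+1}^*(p,y)-py$. The increments $f(y)-f(y-1)=w(y)-p$ are nonincreasing by the induction hypothesis. The maximum in (2) equals $pR+m(R)$, where $m(R)=\max\{f(R),\dots,f(R+M)\}$. For $1\le R\le B_t$, we compute its increment $\Delta=p+m(R)-m(R-1)$.

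*Case 1: $w(R)\le p$.* The function $f$ is nonincreasing on $\{R-1,\dots,R+M\}$. Both maxima are attained at their left endpoints, so $\Delta=w(R)$.

*Case 2: $w(R+M)\ge p$.* The function $f$ is nondecreasing on the same set. Both maxima are attained at their right endpoints, so $\Delta=w(R+M)$.

*Case 3: $w(R+M)<p<w(R)$.* Here $f(R-1)<f(R)$ and $f(R+M)<f(R+M-1)$. Both maxima equal the maximum of $f$ on $\{R,\dots,R+M-1\}$, so $\Delta=p$.

In each case, $\Delta=\max\{\min\{p,w(R)\},w(R+M)\}$, which is the value of $G_t(v^*,R)$ when $P_{t+1}=p$. This expression is nonincreasing in $R$ and lies in $[w(R+M),w(R)]\subseteq[0,\hat r^*]$. Taking expectations given $P_t=P$ proves all claims for period $t$. □
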